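# THE DEPTH LAW OF PHASE COUPLING: MATCHING TVD BOUNDS FOR KANS AND MLPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinearity–Phase–Generalization (NPG) theory bounds a network's cross-bispectrum by a budget $B$: the depth times the sum of the squared total variations of the activation derivatives (TVD). We determine how far this bound can be improved. We take white Gaussian inputs of dimension $N\ge8$ and floor the output powers at one. Layers have *unit gain*: each is a linear contraction plus nonlinearities whose slopes are at most their TVD, with contractive mixing matrices. Plain ReLU layers with arbitrary weights qualify. For MLPs with at most $L$ nonlinear layers and budget $B\ge2$, the largest sum of squared bicoherences is, up to absolute constants,
$$\min\Big\{N,\ \frac{B^{2L/(L+1)}}{\min(L,\log_2B)^2}\Big\}.$$
For Kolmogorov–Arnold networks (KANs) with $L\ge2$, the exponent is $2L/(L+2)$. Worst-case phase coupling is therefore superadditive in depth, yet remains polynomial in $B$, and one MLP layer is worth two KAN layers. We prove the corresponding law for polyspectra of every order and find the order of the best constant in the NPG inequality.

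## 1 INTRODUCTION

NPG (Anonymous, under review) attributes out-of-distribution (OOD) error to the coupling that a network creates between the Fourier phases of its input. It measures this coupling by the global cross-bispectrum (GCB). For Gaussian inputs, its Theorem 2 states
$$\mathrm{GCB}(\mathcal N)\le \frac{B(\mathcal N)}{128\pi},\qquad B(\mathcal N)=L\sum_{\ell=1}^L\sum_i \mathrm{TVD}\big(\xi^{(\ell)}_i\big)^2. \tag{1}$$
The inequality is attractive because it replaces a product over layers by a sum, for KANs and MLPs alike. It comes with no lower bound on GCB, which leaves a basic question: **how much phase coupling can a network of given depth and budget create?**

**Where the one-layer argument stops.** NPG proves (1) for one layer by a Wiener chaos expansion, and passes to deep networks with one sentence about cross terms. Later layers, however, receive non-Gaussian inputs that earlier layers may have amplified. Accounting for this through Lipschitz constants brings back the product $\prod_\ell(1+\tau_\ell)$ of layer costs, which can be exponential in $\sqrt B$.

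**Our approach.** We track information in place of amplitude. A unit-gain layer can amplify a few directions greatly, but it cannot reveal many new bits about the input. Gaussian analysis then limits the number of frequency interactions that those bits can predict. In the other direction, we build networks that pack sign bits into a few coordinates, amplify them, and decode their products. The two bounds agree uniformly in dimension, depth and budget.

**What the law says.** Up to constants, one layer can strongly couple $B$ frequency pairs. Two MLP layers can couple $B^{4/3}$ pairs, and $\log_2B$ layers can couple $B^2/\log^2B$, provided $N$ is large enough. Further depth gains nothing.

The contributions, all in the setting of Section 2, are:

1. **Lower bounds**, attained by ordinary ReLU MLPs and by piecewise-linear KANs.
2. **Matching upper bounds**, which follow from a compression theorem that assumes no bound on the network's Lipschitz constant.
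3. **A KAN–MLP separation** at every fixed depth $L\ge2$.
4. **The best constant in (1)**, up to an absolute factor.

## 2 PRELIMINARIES

**Background.** A *nonlinearity* is a Lipschitz map $\psi:\mathbb R\to\mathbb R$ with $\mathrm{TVD}(\psi)=\int_{\mathbb R}|d\psi'|<\infty$. Biases are absorbed into $\psi$. A layer is a map $\xi(h)=Ah+r(h)$, whose nonlinear part $r$ and *cost* $\tau$ are
$$\begin{aligned}
\text{MLP:}\quad & r(h)=U\big(\sigma_i(\langle w_i,h\rangle)\big)_i, && \tau^2=\sum_i|w_i|^2\,\mathrm{TVD}(\sigma_i)^2,\\
\text{KAN:}\quad & r(h)=U\Big(\sum_j\psi_{ij}((Vh)_j)\Big)_i, && \tau^2=\sum_{i,j}\mathrm{TVD}(\psi_{ij})^2 .
\end{aligned}$$
These are the costs used in NPG. Linear maps have zero TVD, so we do not count $A,U,V$ as separate layers. A network $\mathcal N=\xi_L\circ\dots\circ\xi_1:\mathbb R^N\to\mathbb R^N$ has arbitrary finite widths and *budget* $B(\mathcal N)=L\sum_\ell\tau_\ell^2$.

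**Definition 1 (unit gain).** A layer has *unit gain* if $A,U,V$ have operator norm at most one and each of its nonlinearities satisfies $\mathrm{Lip}(\psi)\le\mathrm{TVD}(\psi)$. A network has unit gain if all its layers do.

The slope condition holds whenever $\inf|\psi'|=0$. Hence every plain ReLU, Softplus, GELU or tanh layer has unit gain, whatever its weights $w_i$. So does any MLP or KAN layer with contractive $U,V$ whose Jacobian is a contraction at a single point where its nonlinearities are differentiable: move the slopes at that point into $A$. Some restriction of this kind is needed, since TVD does not charge for linear amplification.

**Measures.** Let $x\sim\gamma=N(0,I_N)$, let $\mathcal F$ be the unitary DFT, and put $X=\mathcal Fx$ and $Y=\mathcal F\mathcal N(x)$. For an integer $p\ge2$, the principal simplex $\mathsf{PS}_p$ consists of the tuples $1\le a_1\le\dots\le a_p$ with $|a|:=\sum_ia_i<N/2$. Let $q_a$ be the monomial $X_{a_1}\cdots X_{a_p}$, normalized in $L^2$. The $X_c$ with $1\le c<N/2$ are independent standard complex Gaussians. The $q_a$ are therefore orthonormal, and orthogonal to affine functions of $x$. Define
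$$\Gamma_p(\mathcal N)=\sum_{a\in\mathsf{PS}_p}\frac{\big|\mathbb E[q_a\overline{Y_{|a|}}]\big|^2}{P_{|a|}},\qquad P_c=\max\{1,\mathbb E|Y_c|^2\},\qquad \mathrm{GCB}=\frac{\Gamma_2}{N^2}.$$
Up to an absolute factor, GCB is the Riemann sum of the NPG integral. The floor in $P_c$ expresses the convention, used in NPG's proof, that the equalizing filter never amplifies. Without it, shrinking the output of one layer would send $B$ to zero and leave GCB unchanged.

**Standard tools.** We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $Z,Z_j$ for fresh standard Gaussian vectors. Constants $C,c$ and those in $\lesssim,\asymp$ depend only on $p$.

* **(T1) Poincaré.** $\operatorname{Var}_\gamma f\le\mathrm{Lip}(f)^2$.
* **(T2) Transport** (Talagrand, 1996). A law $\nu$ can be coupled with $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma)$. The coupling can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).
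* **(T3) Hypercontractivity** (Janson, 1997). A real polynomial $q$ of degree at most $p$ satisfies $\|q\|_{L^s(\gamma)}\le(s-1)^{p/2}\|q\|$ for $s\ge2$.
* **(T4) I-MMSE** (Guo et al., 2005; Palomar & Verdú, 2006). For square-integrable $v_j$ and $O=(\sqrt{t_j}\,v_j+Z_j)_j$, the information $I((v_j)_j;O)$ is continuous in $t\ge0$. For $t_j>0$ it has the continuous partial derivative $\frac12\|v_j-\mathbb E[v_j|O]\|^2$. This error is nonincreasing in $t$, so $\|v-\mathbb E[v|v+Z]\|^2\le2I(v;v+Z)$.

## 3 THE DEPTH LAW AND ITS IMPLICATIONS

We state the law first. **Sec. 3.1** turns TVD into a bound on information, **Sec. 3.2** turns information into a bound on phase coupling, and **Sec. 3.3** gives the extremal networks. Full proofs are in Appendix A.

Put $\chi=1$ for MLPs and $\chi=2$ for KANs, and define
$$\alpha=\chi(p-1),\qquad \Phi(B)=\left(\frac{B^{L/(L+\alpha)}}{\min(L,\log_2B)}\right)^{p}.$$

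**Theorem 1 (Main theorem, depth law).** *Let $p\ge2$, $N\ge2^{p+1}$, $L\ge\chi$ and $B\ge2$. Over unit-gain networks of the given type with depth at most $L$ and budget at most $B$,*
$$\sup\Gamma_p(\mathcal N)\ \asymp\ \min\{N,\Phi(B)\}. \tag{2}$$
*For one-layer KANs the supremum is $\asymp\min\{N,B\}$.*

*Proof.* Combine Theorems 3 and 4. One-layer KANs satisfy the upper bound for $L=2$, where $\Phi(B)\asymp B$. ∎

**Consequences.**

1. Additivity in depth would preserve the one-layer order $\Gamma_p\lesssim B$. This fails from depth two for MLPs and from depth three for KANs.
2. At every depth, $\Gamma_p\lesssim(B/\log B)^p$.
3. KANs of depth $2L$ obey the same law as MLPs of depth $L$.

### 3.1 From Nonlinearities to Information

Let $h_0=x$ and $h_\ell=\xi_\ell(h_{\ell-1})$. Put $G_0=I$ and $G_\ell=A_\ell G_{\ell-1}$. The nonlinear deviation $\delta_\ell=h_\ell-G_\ell x$ satisfies
$$\delta_0=0,\qquad \delta_\ell=A_\ell\delta_{\ell-1}+r_\ell(h_{\ell-1}). \tag{3}$$
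In this subsection the $\tau_\ell$ may be any upper bounds on the costs. Choose noise levels $1=s_0<s_1<\dots<s_L$ and set
$$\Delta_\ell=s_{\ell-1}^{-2}-s_\ell^{-2},\qquad M=1+\sum_{\ell}\frac{\tau_\ell^2}{\Delta_\ell s_\ell^2}=1+\sum_\ell\frac{\tau_\ell^2}{(s_\ell/s_{\ell-1})^2-1}.$$
We will compress the vector
$$v(x)=\frac{\delta_L}{s_L}\quad\text{(MLP)},\qquad v(x)=\Big(\big(\sqrt{\Delta_\ell/2}\;\delta_{\ell-1}\big)_{\ell\le L},\ \frac{\delta_L}{s_L}\Big)\quad\text{(KAN)}.$$

**Theorem 2 (compression).** *For a unit-gain network and $x\sim\gamma$, there is a random vector $W$ whose information density $\iota=\log\frac{dP_{x,W}}{d(\gamma\otimes P_W)}$ exists and satisfies*
$$\|v(x)-W\|^2\lesssim M,\qquad \mathbb E\,\iota_+^{\,p}\lesssim M^p .$$
*In particular, $I(x;W)\lesssim M$.*

For example, let $T=\sum_\ell\tau_\ell\ge1$ with all $\tau_\ell>0$, and take $s_\ell/s_{\ell-1}=1+\tau_\ell/T$. Then $s_L\le e$ and $M\lesssim T^2$. The network is a linear contraction, plus a vector carrying $O(T^2)$ nats about $x$, plus an error of mean square $O(T^2)$.

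The proof uses two lemmas. The first is needed because a KAN neuron sums many nonlinearities of dependent inputs.

**Lemma 1 (KAN covariance bound).** *Let $r$ be the nonlinear part of a unit-gain KAN layer of cost at most $\tau$. Let $x,\delta,\zeta,W$ be jointly distributed, where $x$ has any law and $x,\delta$ are square-integrable. Suppose $\|G\|_{\rm op}\le1$ and $\mathbb E\langle w,\zeta\rangle^4\le\beta^4|w|^4$ for all $w$. Put*
$$e=\zeta-\mathbb E[\zeta|W],\qquad u=\|\delta-\mathbb E[\delta|W]\|,\qquad H=\mathbb E\,\mathrm{KL}(P_{x|W}\|\gamma).$$
*Then*
$$\big|\mathbb E\langle r(Gx+\delta),e\rangle\big|\le\tau\|e\|+16\beta\tau\big(u+\sqrt{2H}\big).$$

**Lemma 2 (information growth).** *For a unit-gain network, if $x$ has law $\gamma$ conditioned on a set $E$ of positive measure, then*
$$I(x;v(x)+Z)\lesssim M\Big(1+\log\frac1{\gamma(E)}\Big).$$

### 3.2 From Information to Phase

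**Theorem 3 (upper bound).** *Under the hypotheses of Theorem 1, every network in the class satisfies $\Gamma_p(\mathcal N)\lesssim\min\{N,\Phi(B)\}$.*

*Proof idea.* (i) A vector carrying $M$ nats about $x$ has total squared correlation $O(M^p)$ with orthonormal polynomials of degree $p$. (ii) The compression error contributes $O(s_L^2M)$, and Lemma 1 reduces this contribution for KANs. (iii) Faster growth of the noise levels lowers $M$ and raises the error. Balancing the two gives $\Phi$.

### 3.3 Case Study: Networks That Attain the Law

**Theorem 4 (lower bound).** *Under the hypotheses of Theorem 1, some network in the class has $\Gamma_p(\mathcal N)\gtrsim\min\{N,\Phi(B)\}$. The MLP can be an ordinary ReLU network with a linear readout of norm at most one. The KAN can have piecewise-linear edges. For either type, one layer achieves $\Gamma_p\gtrsim\min\{N,B\}$.*

*Proof idea.* The first layer stores the signs of many Fourier coefficients as digits of $O(m)$ numbers. Each middle layer multiplies these numbers by $\lambda$, at cost $O(\lambda\sqrt m)$. After this amplification, the last layer can decode all $p$-fold products of signs with very small weights. A KAN must first spread the numbers over many nodes, and the resulting loss of amplitude doubles $\alpha$.

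## 4 RESULTS: HOW FAR THE NPG BOUND CAN BE IMPROVED

Table 1: Order of the largest $\Gamma_2$ for unit-gain networks, before it saturates at order $N$.

| Depth | 1 | 2 | 3 | 4 | $\ge\log_2B$ |
|---|---|---|---|---|---|
| MLP | $B$ | $B^{4/3}$ | $B^{3/2}$ | $B^{8/5}$ | $B^2/\log^2B$ |
| KAN | $B$ | $B$ | $B^{6/5}$ | $B^{4/3}$ | $B^2/\log^2B$ |

**Corollary 1 (best linear bound).** *Let $N\ge8$ and $L\ge\chi$. Let $c^\star$ be the smallest constant such that $\mathrm{GCB}(\mathcal N)\le c^\star B(\mathcal N)$ for all unit-gain networks of the given type and depth at most $L$. Then*
$$c^\star\asymp\frac{N^{-3/2-\chi/(2L)}}{\min(L,\log N)}.$$

**Take-away.** For unit-gain networks and large $N$, inequality (1) holds. Its constant can be lowered to $c^\star$ and no further. The slack is of order $N^2$ at depth one, and it conceals the failure of additivity: depth can raise $c^\star$ by a factor of order $\sqrt N/\log N$.

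NPG's OOD bound has a model term proportional to $\sqrt{\mathrm{GCB}}$. Theorem 1 gives the sharpest estimate of that term in terms of $N$, $L$ and $B$.

## 5 RELATED WORK

**Curvature and depth.** NPG is the closest work. It supplies the budget, the bispectral measure and the connection to Wiener chaos. Bagrow (2026) bounds the Hessian of a KAN by an edgewise curvature penalty, with constants involving Jacobian path weights. Nakhleh & Nowak (2026) separate the effect of compounded rescaling from that of repeated nonlinearity. Our construction exploits such rescaling, and Theorem 3 limits what it can achieve. Norm-based compression arguments such as Arora et al. (2018) describe a network's parameters, whereas Theorem 2 describes what a fixed network retains about its input.

**Information under noise.** Goldfeld et al. (2019) study mutual information in networks with injected noise. The MLP half of Lemma 2 resembles the tracking schemes used in control over limited channels (Nair & Evans, 2004). The KAN half adapts an idea from the entropic Kneser–Poulsen theorem of Aishwarya & Li (2025), which builds on Bezdek & Connelly (2002): lift two configurations to a larger space and differentiate entropy along a path between them. Their theorem concerns contractions, while our layers may expand.

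The test channel in Theorem 2 is the Gibbs channel of rate–distortion theory. Step (i) of Theorem 3 is a level-$p$ inequality (O'Donnell, 2014); see Barnes et al. (2020) for a related use. The chaining step in Lemma 1 is a classical fourth-moment maximal inequality (Móricz, 1976).

**Bit extraction and products.** Encoding bits as digits is a standard device in VC lower bounds (Bartlett et al., 1998). Hänni et al. (2024) and Adler & Shavit (2024) count the neurons needed for pairwise conjunctions of sparse inputs. Here the inputs are dense, width is free, and the resource is TVD.

## 6 CONCLUSIONS

For unit-gain networks on Gaussian inputs, TVD controls phase coupling through a polynomial law. Its exponent depends on depth and architecture, and the two architectures meet at logarithmic depth.

**Scope.** The law is a worst-case statement. The upper bound covers polynomial edges continued linearly outside a bounded interval, provided the layers have unit gain. The KAN lower bound uses piecewise-linear edges.

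**Limitations.** We do not prove NPG's link between GCB and risk, and we give no lower bound on the OOD gap itself. Constants are not optimized.

**Future work.** Natural next cases are polynomial KANs of fixed degree and convolutional layers.

## REFERENCES

M. Adler and N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.

G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. *IMRN*, 2025.

Anonymous. Nonlinearity–Phase–Generalization theory: OOD bounds for KANs and MLPs. Under review.

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

J. Bagrow. KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190, 2026.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

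P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 2002.

Z. Goldfeld et al. Estimating information flow in deep neural networks. *ICML*, 2019.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

K. Hänni et al. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

F. Móricz. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete*, 1976.

G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.

J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

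R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

D. Palomar and S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2006.

M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A DETAILED PROOFS

In either architecture, $r=U\Psi$ with $\sum_i\mathrm{Lip}(\Psi_i)^2\le\tau^2$. Hence $r$ is $\tau$-Lipschitz, and by (T1),
$$\|r(f(x))-\mathbb E\,r(f(x))\|\le\tau\,\mathrm{Lip}(f)\qquad\text{for }x\sim\gamma. \tag{4}$$

### A.1 Lemma 1

**A seminorm.** Using right-continuous derivatives, define
$$S(z)^2=\sum_j\sup_t\Big|\sum_i(U^\top z)_i\,\psi_{ij}'(t)\Big|^2 .$$
Integrating along each edge input and applying Cauchy–Schwarz gives
$$|\langle z,r(h)-r(h')\rangle|\le S(z)\,|h-h'|. \tag{5}$$

**The bound $\|S(\zeta)\|\le8\beta\tau$.** The vector $\zeta'=U^\top\zeta$ satisfies the same fourth-moment hypothesis as $\zeta$. Fix $j$ and let $b_i=\mathrm{TVD}(\psi_{ij})$. Normalizing the signed measure $d\psi'_{ij}$ gives
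$$\psi'_{ij}(t)=c_i+b_i\,\mathbb E\big[\varepsilon_i\mathbf 1\{t_i\le t\}\big],\qquad |c_i|\le b_i,$$
for auxiliary random signs $\varepsilon_i$ and points $t_i$, independent of $\zeta$. The $c_i$ contribute at most $\beta|b|$ in $L^2$. By convexity, it remains to bound the largest partial sum of the terms $\varepsilon_ib_i\zeta'_i$, for fixed signs and a fixed order.

Assume $b\ne0$. Let $w(\theta)$, $0\le\theta\le1$, be the path from $0$ that moves the coordinates in this order. Coordinate $i$ moves linearly to $\varepsilon_ib_i$ during an interval of length $b_i^2/|b|^2$. Then $|w(\theta)-w(\theta')|^2\le|b|^2|\theta-\theta'|$, and each partial sum is a value of $\langle w(\theta),\zeta'\rangle$. At dyadic level $n$ there are $2^n$ increments, each of $L^4$ norm at most $\beta|b|2^{-n/2}$. Thus
$$\Big\|\sup_\theta|\langle w(\theta),\zeta'\rangle|\Big\|_{L^4}\le\beta|b|\sum_{n\ge0}2^{-n/4}\le7\beta|b|.$$
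Adding the contribution of the $c_i$, squaring and summing over $j$ proves the bound. Jensen's inequality then gives $\|S(e)\|\le16\beta\tau$.

**Replacing the input by a Gaussian.** Apply (T2) conditionally on $W$. On an enlarged probability space we obtain $x^\circ\sim\gamma$, independent of $W$, with $\|x-x^\circ\|\le\sqrt{2H}$. Put $h=Gx+\delta$ and $h^\circ=Gx^\circ+\mathbb E[\delta|W]$, so that $\|h-h^\circ\|\le u+\sqrt{2H}$.

Since $\mathbb E[e|W]=0$, applying (4) conditionally on $W$ gives $|\mathbb E\langle r(h^\circ),e\rangle|\le\tau\|e\|$. By (5),
$$|\mathbb E\langle r(h)-r(h^\circ),e\rangle|\le16\beta\tau\big(u+\sqrt{2H}\big).$$
Adding the two estimates proves the lemma. ∎

### A.2 Lemma 2

Let $D=\log(1/\gamma(E))$, the divergence of the input law from $\gamma$.

**MLPs.** Define
$$R_\ell=r_\ell(h_{\ell-1})+\sqrt{s_\ell^2-s_{\ell-1}^2}\;Z_\ell,\qquad \hat h_0=0,\qquad \hat h_\ell=A_\ell\hat h_{\ell-1}+R_\ell .$$
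By (3), $\hat h_\ell-\delta_\ell$ is a centered Gaussian vector, independent of $x$, with covariance at most $(s_\ell^2-1)I$. We can therefore produce $\delta_L+s_LZ$ from the $R_\ell$ by adding independent noise. So it suffices to bound $\sum_\ell I(x;R_\ell\mid R_{<\ell})$.

By (T2), $\|\langle w,x\rangle\|\le(1+\sqrt{2D})|w|$. Since $h_{\ell-1}-\hat h_{\ell-1}$ is $G_{\ell-1}x$ minus the Gaussian vector above,
$$\mathbb E\langle w,h_{\ell-1}-\hat h_{\ell-1}\rangle^2\le(2+4D)\,s_{\ell-1}^2|w|^2 .$$
Compare the law of $R_\ell$ given $(x,R_{<\ell})$ with the Gaussian of the same covariance centered at $r_\ell(\hat h_{\ell-1})$. This gives
$$I(x;R_\ell\mid R_{<\ell})\le\frac{\|r_\ell(h_{\ell-1})-r_\ell(\hat h_{\ell-1})\|^2}{2(s_\ell^2-s_{\ell-1}^2)}\le(1+2D)\frac{\tau_\ell^2s_{\ell-1}^2}{s_\ell^2-s_{\ell-1}^2}.$$
The sum over $\ell$ is at most $(1+2D)M$.

**KANs.** Consider $O=(\sqrt{t_j}\,\delta_j+Z_j)_{j=0}^L$ and $\mathcal I=I(x;O)$. Start at $t=(1,0,\dots,0)$, where $\mathcal I=0$. In stage $\ell=1,\dots,L$, let $\theta$ run from $0$ to $1$ and set
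$$t_\ell=\frac{\theta^2}{s_\ell^2},\qquad t_{\ell-1}=\frac1{s_{\ell-1}^2}-\frac{\theta^2}{s_\ell^2}-\frac{\theta\Delta_\ell}{2},$$
keeping the other coordinates fixed. The stage ends with $t_{\ell-1}=\Delta_\ell/2$ and $t_\ell=s_\ell^{-2}$. After the last stage, $O=v(x)+Z$.

Fix a stage and drop the index from $s_\ell,\tau_\ell,\Delta_\ell$. Put $u=\|\delta_{\ell-1}-\mathbb E[\delta_{\ell-1}|O]\|$ and $e=\delta_\ell-\mathbb E[\delta_\ell|O]$. By (T4),
$$\frac{d\mathcal I}{d\theta}=\frac{\theta}{s^2}\big(\|e\|^2-u^2\big)-\frac{\Delta}{4}u^2. \tag{6}$$

For $\theta>0$, let $\zeta=-(s/\theta)Z_\ell$. Then $\delta_\ell-\zeta$ is a function of $O$, so $e=\zeta-\mathbb E[\zeta|O]$. Lemma 1 applies with $W=O$, $\beta=3^{1/4}s/\theta$ and $H=\mathcal I+D$. Together with (3), it gives
$$\|e\|^2=\mathbb E\langle\delta_\ell,e\rangle\le(u+\tau)\|e\|+C\frac{s\tau}{\theta}\big(u+\sqrt H\big).$$
Hence $\|e\|^2\le(u+\tau)^2+2C(s\tau/\theta)(u+\sqrt H)$. Substitute this into (6), and use $s\ge1$ and $\Delta\le1$:
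$$\frac{d\mathcal I}{d\theta}\le\frac{\tau^2}{s^2}+\frac{C\tau}{s}\big(u+\sqrt H\big)-\frac\Delta4u^2\le\frac{C'\tau^2}{\Delta s^2}+\frac{C\tau}{s}\sqrt H .$$

Let $\mathcal I^*<\infty$ be the maximum of $\mathcal I$ along the whole path. Since $\sum_\ell\Delta_\ell\le1$, Cauchy–Schwarz gives $\sum_\ell\tau_\ell/s_\ell\le\sqrt M$. Integrating over all stages yields
$$\mathcal I^*\lesssim M+\sqrt{M(\mathcal I^*+D)}.$$
Therefore $\mathcal I^*\lesssim M(1+D)$. ∎

### A.3 Theorem 2

For a probability measure $Q$ on the space containing $v(x)$, put
$$\varphi_Q(x)=-\log\int e^{-|v(x)-y|^2}\,Q(dy)\ \ge0 .$$

**A measure for each set.** Let $x\sim\gamma(\cdot|E)$, let $y=\mathbb E[v|v+Z]$, and let $Q$ be the law of $y$. The Gibbs variational inequality gives
$$\varphi_Q(x)\le\mathbb E\big[|v-y|^2\,\big|\,x\big]+\mathrm{KL}(P_{y|x}\|Q).$$
Average over $x$. By (T4), data processing and Lemma 2,
$$\mathbb E[\varphi_Q\mid E]\le3I(x;v+Z)\lesssim M\big(1+\log(1/\gamma(E))\big).$$

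**One measure for all inputs.** Start with $E_0=\mathbb R^N$. Given $E_j$ of measure $2^{-j}$, let $Q_j$ be the measure just constructed for it. By Markov's inequality and nonatomicity, $\varphi_{Q_j}\lesssim M(1+j)$ on a subset of $E_j$ of exactly half its measure. Let $E_{j+1}$ be the other half.

Set $Q=\sum_{j\ge0}2^{-j-1}Q_j$ and $\varphi=\varphi_Q$. On $E_j\setminus E_{j+1}$,
$$\varphi\le\varphi_{Q_j}+(j+1)\log2\lesssim M(1+j).$$
Hence $\mathbb E_\gamma\varphi^p\lesssim M^p$.

**The channel.** Given $x\sim\gamma$, draw $W$ with density $\varrho(x,y)=e^{\varphi(x)-|v(x)-y|^2}$ relative to $Q$. Since $\mathrm{KL}(P_{W|x}\|Q)\ge0$, we have $\mathbb E[|v-W|^2\mid x]\le\varphi(x)$. This proves the distortion bound.

Let $\bar\varrho(y)=\int\varrho(x,y)\,\gamma(dx)$, the density of $W$ relative to $Q$. Then
$$\iota\le\varphi(x)+\log\frac1{\bar\varrho(W)},\qquad \mathbb P\big(\bar\varrho(W)<e^{-t}\big)=\int_{\bar\varrho<e^{-t}}\bar\varrho\,dQ\le e^{-t}.$$
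It follows that $\mathbb E\,\iota_+^p\lesssim M^p$. ∎

### A.4 Theorem 3

Write $\Gamma=\Gamma_p(\mathcal N)$. Let $\Pi_c$ be the orthogonal projection of $Y_c$ onto the span of the $q_a$ with $|a|=c$. Then $\Gamma=\sum_c\|\Pi_c\|^2/P_c\le N$. Take $W$ from Theorem 2, with noise levels to be chosen below.

**A level-$p$ inequality.** For orthonormal complex polynomials $f_c$ of degree at most $p$, we claim that
$$\sum_c\big\|\mathbb E[f_c|W]\big\|^2\lesssim M^p. \tag{7}$$
Fix a value of $W$, and let $\rho$ be the posterior density of $x$ relative to $\gamma$. Then $\sum_c|\int f_c\rho\,d\gamma|^2=|\int f\rho\,d\gamma|^2$ for some unit vector $f$ in the span of the $f_c$.

Apply (T3) to the real and imaginary parts of $f$ and expand the exponential. This gives $\int|f|\exp(c_0|f|^{2/p})\,d\gamma\le C$ for some $c_0>0$ depending only on $p$. Splitting according to whether $\rho\le\exp(c_0|f|^{2/p})$, we obtain
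$$\int|f|\rho\,d\gamma\lesssim1+\int(\log_+\rho)^{p/2}\rho\,d\gamma .$$
Square, apply Jensen's inequality and average over $W$. The result is $O(1+\mathbb E\,\iota_+^p)$, which proves (7).

**A dual vector.** Let $\Xi_c=\Pi_c/P_c$, with $\Xi_c=0$ at frequencies that are not sums $|a|$, and put $\zeta=\operatorname{Re}\mathcal F^*\Xi$. The $\Xi_c$ are mutually orthogonal and have norm at most one. Thus $\|\zeta\|^2\le\Gamma$ and $\|\langle w,\zeta\rangle\|\le|w|$. By (T3), $\zeta$ satisfies the hypothesis of Lemma 1 with $\beta=3^{p/2}$. Since $\zeta$ is orthogonal to linear functions,
$$\Gamma=\mathbb E\langle\mathcal N(x),\zeta\rangle=\mathbb E\langle\delta_L,\mathbb E[\zeta|W]\rangle+\mathbb E\langle\delta_L,\zeta-\mathbb E[\zeta|W]\rangle. \tag{8}$$

We have $\|(\mathcal F\delta_L)_c\|\le\sqrt{P_c}+1\le2\sqrt{P_c}$. Put $f_c=\Pi_c/\|\Pi_c\|$ for the nonzero $\Pi_c$. By (7), the first term of (8) is at most
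$$2\sum_c\frac{\|\Pi_c\|}{\sqrt{P_c}}\,\big\|\mathbb E[f_c|W]\big\|\lesssim\sqrt{\Gamma M^p}.$$
The second term is at most $\|\delta_L-\mathbb E[\delta_L|W]\|\,\|\zeta\|\lesssim s_L\sqrt{M\Gamma}$. For both architectures, therefore,
$$\Gamma\lesssim M^p+s_L^2M. \tag{9}$$

For KANs we can also estimate the second term layer by layer. Expand $\delta_L=\sum_\ell A_L\cdots A_{\ell+1}r_\ell(h_{\ell-1})$, and apply Lemma 1 to layer $\ell$ with the vector $(A_L\cdots A_{\ell+1})^\top\zeta$. Theorem 2 gives $u\lesssim\sqrt{M/\Delta_\ell}$ and $H\lesssim M$. So the second term is $\lesssim\sum_\ell\tau_\ell(\sqrt\Gamma+\sqrt{M/\Delta_\ell})$, and
$$\Gamma\lesssim M^p+\Big(\sum_\ell\tau_\ell\Big)^2+\sqrt M\sum_\ell\tau_\ell\Delta_\ell^{-1/2}. \tag{10}$$

**Choosing the noise levels.** Let $T=\sqrt B$. By Cauchy–Schwarz, the costs sum to at most $T$. Pad the network to depth $L$ with identity layers, and add $T/L$ to each cost bound. Then $\tau_\ell\ge T/L$ and $\sum_\ell\tau_\ell\le2T$. For a parameter $\mu>0$, take $s_\ell/s_{\ell-1}=1+\tau_\ell/\mu$. This gives
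$$M\le1+\min\{L\mu^2,\mu T\},\qquad s_L\le\Big(1+\frac{2T}{L\mu}\Big)^L\le e^{2T/\mu}.$$

*Case $L>\log_2B$.* Take $\mu=8T/\ln B$. Then $M\lesssim B/\ln B$ and $s_L^2\le\sqrt B$. By (9), $\Gamma\lesssim(B/\ln B)^p$. This is of order $\Phi(B)$, because $B^{\alpha/(L+\alpha)}\le2^\alpha$.

*Case $L\le\log_2B$.* Put $K=B^{L/(L+\alpha)}$ and $y=T/\sqrt K$. Then
$$\Phi(B)=(K/L)^p,\qquad K\ge2^{L-\alpha},\qquad y\ge2^{1/4},\qquad y^{2L}=K^\alpha .$$
Take $\mu=20\sqrt K/L$. Then $M\lesssim K/L$, so $M^p\lesssim\Phi(B)$. Also
$$s_L\le(1+y/10)^L\le(0.95\,y)^L=0.95^LK^{\alpha/2}.$$

For MLPs, $\alpha+1=p$. Hence $s_L^2M\lesssim0.95^{2L}K^p\lesssim\Phi(B)$, and (9) finishes the proof.

For KANs, every ratio $s_\ell/s_{\ell-1}$ is at least $1+y/20$. Hence $\Delta_\ell^{-1/2}\lesssim s_{L-1}\lesssim s_L/y$. Since $1+\alpha/2=p$, the last term of (10) is
$$\lesssim\sqrt K\,\frac Ty\,s_L\le0.95^LK^p\lesssim\Phi(B).$$
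The middle term is $O(B)$, and $B=K^{1+2(p-1)/L}$. This equals $K^p$ when $L=2$ and is at most $K^{p-1/3}$ when $L\ge3$. In both cases it is $O(\Phi(B))$. ∎

### A.5 Theorem 4

For $1\le c<N/2$, let $e_c(n)=\sqrt{2/N}\cos(2\pi cn/N)$. These vectors are orthonormal, and the variables $g_c=\langle e_c,x\rangle=\sqrt2\operatorname{Re}X_c$ are independent standard Gaussians.

Our networks output $\sum_ay_ae_{|a|}$. The sum runs over tuples $a\in\mathsf{PS}_p$ with distinct entries and with distinct sums $|a|$, and each $y_a$ is a function of the $g_c$. The imaginary parts of the $X_c$ are centered and independent of the real parts, so
$$\mathbb E\big[q_a\overline{Y_{|a|}}\big]=2^{-(p+1)/2}\,\mathbb E[g_{a_1}\cdots g_{a_p}y_a],\qquad \mathbb E|Y_{|a|}|^2=\tfrac12\mathbb Ey_a^2. \tag{11}$$

**One layer.** Use the disjoint blocks $a=(p(j-1)+1,\dots,pj)$. Since $N\ge2^{p+1}$, at least one of them, and $\gtrsim N$ of them, lie in $\mathsf{PS}_p$. Keep as many as possible, up to $\lfloor B\rfloor$.

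Fix $b\ge0$ that is not a root of the Hermite polynomial $\mathrm{He}_{p-2}$, and set
$$y_a=\mathrm{ReLU}\Big(p^{-1/2}\sum_ig_{a_i}-b\Big).$$
This defines both an MLP layer and a KAN layer, with budget one per block. Gaussian integration by parts gives
$$\mathbb E[g_{a_1}\cdots g_{a_p}y_a]=p^{-p/2}\,\mathrm{He}_{p-2}(b)\,\frac{e^{-b^2/2}}{\sqrt{2\pi}}\ne0 .$$
By (11), $\Gamma_p\gtrsim\min\{N,B\}$.

**A ReLU accounting rule.** Consider an output $\sum_tc_t\,\mathrm{ReLU}(\langle w_t,h\rangle-b_t)$, and let $\Sigma=\sum_t|c_t||w_t|$. By homogeneity, we may give neuron $t$ the outgoing weight $\pm(|c_t||w_t|/\Sigma)^{1/2}$ and the incoming norm $(|c_t||w_t|\Sigma)^{1/2}$. The output then uses a unit row of $U$ and contributes $\Sigma^2$ to $\tau^2$. If different outputs use different neurons, then $\|U\|_{\rm op}\le1$.

**The deep construction.** Let $d\ge2$ and $m\ge1$ be integers, put $k=md$, and suppose $2(k+1)^p\le N$. For $i=1,\dots,p$, let group $i$ consist of the frequencies $j(k+1)^{i-1}$ with $1\le j\le k$. Choosing one frequency from each group gives $k^p$ tuples in $\mathsf{PS}_p$, and their sums are distinct. Set
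$$\lambda=16^pm^{\alpha/(2d)},\qquad \eta=\frac{(2/\pi)^p}{16p}.$$
All layers have $A=0$.

*Layer 1: packing.* Split each group into $m$ lists of length $d$. For a list $(c_1,\dots,c_d)$, define the *register*
$$R=\sum_{t=1}^d4^{-t}\,\mathrm{clip}(2^tg_{c_t}/\eta),\qquad \mathrm{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1).$$
Call $R$ *good* if no $g_{c_t}$ lies in $(0,\eta2^{-t})$. This fails with probability at most $\eta$. The base-4 digits of a good register are the bits $\mathbf 1\{g_{c_t}>0\}$.

The layer outputs the $pm$ numbers $\lambda R$. For the KAN, the rows of $V$ are the relevant $e_c$. In either architecture, $\tau_1^2\le pm(2\lambda/\eta)^2$.

*Layers $2,\dots,d-1$: amplification.* Apply $z\mapsto\lambda\,\mathrm{ReLU}(z)$ to each coordinate. Each such layer has $\tau_\ell^2=pm\lambda^2$. The last layer receives the numbers $\lambda^{d-1}R$.

*Layer $d$: decoding.* For each choice of one register from each group, let
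$$z=\sum_{i=1}^p4^{-d(i-1)}R^{(i)}.$$
Its coefficient vector has norm at most $\sqrt2$. When all $p$ registers are good, $z$ determines their $pd$ bits. It then takes one of $2^{pd}$ values in $[0,1)$, spaced at least $4^{-pd}$ apart.

For each tuple $a$ drawn from these registers, let $\psi_a$ be the piecewise-linear function that equals $2\prod_i\operatorname{sign}(g_{a_i})$ at each of these values. Make it zero on $(-\infty,-1]$ and constant after the last value. It has $2^{pd}$ bounded pieces, each with slope at most $4\cdot4^{pd}$ in absolute value. Thus $|\psi_a|\le2$ and $\mathrm{TVD}(\psi_a)\le8^{pd+1}$. It is a sum of ReLUs whose coefficients have total absolute value $\mathrm{TVD}(\psi_a)$. Set $y_a=\psi_a(z)$, and absorb the isometry $y\mapsto\sum_ay_ae_{|a|}$ into $U$.

For the MLP, the accounting rule gives
$$\tau_d\le\sqrt2\,8^{pd+1}k^{p/2}\lambda^{1-d}.$$
For the KAN, let $V$ map the vector of registers to the $m^p$ numbers $z/\sqrt{2m^{p-1}}$. Each register occurs in $m^{p-1}$ of them, so $V$ is a contraction. One rescaled edge per output gives the same bound, multiplied by $m^{(p-1)/2}$. In both cases,
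$$\tau_d\le12\cdot8^{pd}d^{p/2}m^{(1+\alpha)/2}\lambda^{1-d}\le12\sqrt m\,\lambda .$$
Every nonlinearity used is constant on a half-line, so the network has unit gain. Its budget is at most
$$C\,d^2\,m^{1+\alpha/d}. \tag{12}$$
For the MLP, merging each intermediate $U$ into the next weight matrix cannot lengthen that matrix's rows. This leaves an ordinary ReLU network with a contractive readout and no larger budget.

*Coupling.* The $p$ registers behind a tuple are all good except with probability at most $p\eta$. By Cauchy–Schwarz,
$$\tfrac12\,\mathbb E[g_{a_1}\cdots g_{a_p}y_a]\ge(2/\pi)^{p/2}-2\sqrt{p\eta}=\tfrac12(2/\pi)^{p/2}.$$
Moreover, $1\le\mathbb E|Y_{|a|}|^2\le2$, so the floor in $P_{|a|}$ plays no role for these tuples. By (11),
$$\Gamma_p\gtrsim(md)^p. \tag{13}$$

**Choosing the parameters.** The function $\Phi$ is continuous and $\Phi(2)\le2^p<N$. If $\Phi(B)>N$, lower $B$ until $\Phi(B)=N$. We may thus assume $\Phi(B)\le N$. The one-layer example settles the case $L=1$, and also the case where $B$ is bounded by a constant.

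In the remaining case, set
$$d=\min\{L,\lfloor\log_2B\rfloor\},\qquad m=\Big\lfloor c\,(B/d^2)^{d/(d+\alpha)}\Big\rfloor .$$
We have $B^{d/(d+\alpha)}\asymp B^{L/(L+\alpha)}$, since both sides are of order $B$ when $d<L$. Also $d^{2\alpha/(d+\alpha)}\asymp1$. Therefore
$$\Big(d\,(B/d^2)^{d/(d+\alpha)}\Big)^p\asymp\Phi(B).$$
Choose $c$ small enough that (12) is at most $B$ and $2(md+1)^p\le N$ whenever $m\ge1$. For $B$ above a constant, $d\ge2$ and $m\ge1$. Then (13) gives $\Gamma_p\gtrsim\Phi(B)$. ∎

### A.6 Corollary 1

Take $p=2$. Suppose first that $B(\mathcal N)\le2$, and let $T=\sum_\ell\tau_\ell$, so that $T^2\le B(\mathcal N)$. Every $h_\ell$ is $e^T$-Lipschitz in $x$. By (3) and (4),
$$\Gamma_2\le\|\delta_L-\mathbb E\delta_L\|^2\le T^2e^{2T}\lesssim B(\mathcal N).$$
Together with Theorem 1, this shows that
$$N^2c^\star\asymp\sup_{B\ge2}\frac{\min\{N,\Phi(B)\}}{B}.$$

The ratio $\Phi(B)/B=B^{(L-\chi)/(L+\chi)}/\min(L,\log_2B)^2$ is nondecreasing up to an absolute factor. Indeed, it is of constant order when $L=\chi$, and otherwise its exponent is at least $1/5$. The supremum is therefore of order $N/B_*$, where $\Phi(B_*)=N$.

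Put $\Lambda=\min(L,\log_2B_*)$. Then $B_*=N^{1/2+\chi/(2L)}\Lambda^{1+\chi/L}$. Here $\Lambda^{\chi/L}\asymp1$ and $\log B_*\asymp\log N$, so
$$B_*\asymp N^{1/2+\chi/(2L)}\min(L,\log N).$$
Substituting into $c^\star\asymp1/(NB_*)$ proves the corollary. ∎
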